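# Single-Pass Canonical Correlation Analysis at a Rate Set by the Optimal Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give gap-free bounds on the population objective of canonical correlation analysis (CCA) that depend on the optimal canonical variates rather than on the worst direction in the data. Suppose the views have total dimension $d$, squared norms at most $B$ and covariance eigenvalues at least $r$, and let $L=B/r$. For $k$ components and $T$ samples, Arora, Marinov, Mianjy and Srebro proved suboptimality $O(kL^2\sqrt{\log(d)/T})$. We obtain $\tilde O(k\sqrt{\kappa_* d/T}+kL/T)$ in one pass, where $\kappa_*$ is the kurtosis of the top $k$ canonical variates. If the learned features may be set to zero on outlying inputs, the second term disappears and the data need not be bounded. We also prove an optimistic rate that determines the minimax risk in the original setting up to a constant. Lower bounds show that each term in these rates is needed.

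## 1 Introduction

Canonical correlation analysis [10] seeks low-dimensional linear summaries of two random vectors that are as correlated as possible. For a centered pair $(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ with unknown law $\mathcal D$, the task is to find $U\in\mathbb R^{d_x\times k}$ and $V\in\mathbb R^{d_y\times k}$ that

$$\text{maximize }\ \mathrm{Tr}(U^\top C_{xy}V)\quad\text{subject to}\quad U^\top C_xU=V^\top C_yV=I_k, \tag{1}$$

where $C_x=\mathbb E[xx^\top]$, $C_y=\mathbb E[yy^\top]$ and $C_{xy}=\mathbb E[xy^\top]$.

Arora et al. [2] showed that Problem (1) can be learned from a stream without an eigengap. Their main theorem assumes $\|x\|^2,\|y\|^2\le B$ and $C_x,C_y\succeq rI$. It bounds the expected suboptimality of matrix stochastic gradient (MSG) after $T$ steps by $O(kL^2\sqrt{\log(d)/T})$, where $L=B/r$.

The parameter $L$ is at least the dimension of either view and can be far larger. One rare feature makes it large, even if the optimal solution ignores that feature. This paper asks how much a learner must pay for such directions.

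There are two obstacles. First, empirical correlations along heavy-tailed directions are noisy, so a poor direction can look like the best one. Constraining the fourth moments of the solution is a natural remedy, but the result is no longer an eigenvalue problem. Second, an event too rare to appear in the sample can inflate the variance of a learned feature and destroy its correlation.

We overcome the first obstacle with a quadratic penalty built from $\ell_4$ Lewis weights. The second costs linear features a term of order $kL/T$, and costs nothing extra for features that vanish outside a learned ellipsoid.

### 1.1 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For a symmetric matrix $N$, its positive part is $N_+$, and $N_W:=W^\top NW$. The matrix $(U;V)$ is $U$ stacked on $V$. We set $d=d_x+d_y$ and assume $k\le\min\{d_x,d_y\}$. The letter $c$ denotes a positive universal constant that may change between statements.

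The smallest eigenvalue of $C_x$ and $C_y$ is $r>0$. The distribution is *$L$-bounded* if $\|x\|^2,\|y\|^2\le B$ almost surely for some $B\le Lr$. The singular values of $\Gamma:=C_x^{-1/2}C_{xy}C_y^{-1/2}$ are the canonical correlations $1\ge\rho_1\ge\rho_2\ge\cdots$. The optimum of (1) is $\mathrm{OPT}=\sum_{i\le k}\rho_i$, and $\Delta:=k-\mathrm{OPT}$.

### 1.2 Problem Formulation

The learner sees $T$ i.i.d. samples. The main theorem of [2] concerns the lifted form of (1):

$$\text{maximize }\ \langle M,\Gamma\rangle\quad\text{subject to}\quad \sigma_i(M)\in\{0,1\}\ \text{ for all } i,\quad \mathrm{rank}(M)\le k. \tag{2}$$

Our results for bounded data use this same objective.

We also evaluate pairs of $k$-dimensional features $f=f(x)$, $g=g(y)$ by the sum of their canonical correlations,

$$\mathrm{cor}(f,g):=\big\|C_f^{\dagger/2}C_{fg}C_g^{\dagger/2}\big\|_* .$$

Here $C_f,C_g,C_{fg}$ are centered population covariances and $\dagger$ is the pseudoinverse. For full-rank linear features, this is the value of (1) restricted to the two learned subspaces.

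For a pair $(U,V)$ feasible in (1), define

$$\xi:=\tfrac12\big(\|U^\top x\|^2+\|V^\top y\|^2\big),\qquad \kappa(U,V):=\mathbb E[\xi^2]/k^2 .$$

Since $\mathbb E\xi=k$, we have $\kappa\ge1$. By Minkowski's inequality, $\kappa$ is at most the largest fourth moment among the $2k$ variates. For example, $\kappa\le3$ when these variates are Gaussian, whatever happens in other directions. Let $\kappa_*$ be the infimum of $\kappa$ over optimal pairs.

The algorithms use a third form of the problem. Let $A$ be the covariance of $(x;-y)$ and let $D=\mathrm{diag}(C_x,C_y)$, so that $0\preceq A\preceq 2D$. For $W\in\mathbb R^{d\times k}$ of rank $k$, put

$$F(W;P,Q):=\mathrm{Tr}\big(Q_W^{-1}P_W\big).$$

This depends only on the column space of $W$. For $P\succeq0$ and $Q\succ0$, it increases with $P$, decreases with $Q$, and is minimized by the bottom $k$ generalized eigenvectors of $(P,Q)$. We have

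$$D^{-1/2}AD^{-1/2}=I-C,\qquad C:=\begin{pmatrix}0&\Gamma\\ \Gamma^\top&0\end{pmatrix}, \tag{3}$$

and therefore $\min_W F(W;A,D)=\Delta$.

### 1.3 Related Work

Gao et al. [9] analyze sample average approximation (SAA). For small $\epsilon$, they estimate $\Gamma$ to spectral error $\epsilon$ from $\tilde O(L^2/\epsilon^2)$ bounded samples, or from $\tilde O(d/\epsilon^2)$ sub-Gaussian samples. Their streaming method and Gen-Oja [3] use $O(d)$ memory, for $k=1$ and under an eigengap. Meng et al. [14] give a Riemannian method for general $k$. Ma and Li [12] obtain sharp gap-dependent rates for Gaussian data, and Chen and Zhu [5] give a gap-free analysis for sub-Gaussian data.

Two further benchmarks follow routinely from known covariance bounds, and we regard both as known.

- Matrix Bernstein [19], applied in whitened coordinates, gives SAA the rate $\tilde O(k\sqrt{L/T})$.
- The estimator of Ostrovskii and Rudi [17] gives $\tilde O(k\sqrt{\bar\kappa d/T})$, where $\bar\kappa$ is the largest kurtosis over *all* directions of $(x;y)$.

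Both $L$ and $\bar\kappa$ can be arbitrarily large while $\kappa_*\le2$. Covariance estimators with direction-dependent accuracy [1, 4] also impose moment conditions on all marginals.

Several of our tools come from other areas. Lewis weights originate in [11] and were made algorithmic in [7]. Our recursion is a discounted version of the online Lewis weights of Woodruff and Yasuda [21], analyzed with a log-determinant potential as in [6]. Those online bounds involve a condition number, which we avoid for i.i.d. data. The concentration argument is of Catoni–Minsker type [4, 15]. Penalizing by an error estimate, so that only the comparator's variance matters, is the principle of [13]. Leave-one-out leverage bounds and nonlinear predictors play a similar role in distribution-free regression [8, 16].

### 1.4 Contributions

- For the assumptions and objective of [2, Theorem 2.3], we prove the rate $\tilde O(k\sqrt{\kappa_*d/T}+kL/T)$ (Theorem 2.5). Suboptimality $k\epsilon$ thus takes $\tilde O(\kappa_*d/\epsilon^2+L/\epsilon)$ samples, compared with $\tilde O(L^4/\epsilon^2)$ in [2] and $\tilde O(L/\epsilon^2)$ for SAA.
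- For any distribution with finite second moments, the same algorithm learns trimmed linear features with suboptimality $O(k\sqrt{\kappa_*d\log(T)/T})$ (Theorem 2.3). No norm bound, condition number or eigengap appears in this rate.
- We prove an optimistic rate, which improves from $1/\sqrt T$ to $1/T$ as $\Delta\to0$ (Theorem 3.1). Arora et al. [2, Section 3] note that their analysis does not yield such a rate.
- We prove lower bounds that match the optimistic rate up to a constant and the kurtosis rates up to logarithms. We also show that SAA cannot attain Theorem 2.5, and that linear features cannot attain Theorem 2.3 (Section 4).

## 2 Lewis Regularization for CCA (LR-CCA)

We begin with an informal motivation. Fix $S\succ0$ and let $\gamma=\log(n)/n$. Matrix concentration suggests that $n$ samples estimate $u^\top C_xu$, for all $u$ at once, with error about

$$\gamma\,u^\top Su+\mathbb E\big[(x^\top S^{-1}x)(u^\top x)^2\big].$$

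The usual choices of $S$ are multiples of $I$ or of $C_x$. We instead equate the two terms in every direction:

$$\gamma S=\mathbb E\big[(x^\top S^{-1}x)\,xx^\top\big]. \tag{4}$$

This is the equation defining $\ell_4$ Lewis weights. Multiplying by $S^{-1}$ and taking traces gives $\mathbb E(x^\top S^{-1}x)^2=\gamma d_x$. By Cauchy–Schwarz, the error in direction $u$ is then at most $2\sqrt{\gamma d_x\,\mathbb E(u^\top x)^4}$. So a single quadratic form bounds the error everywhere, and it is small on every light-tailed direction.

Algorithm 1 tracks a capped version of (4) by stochastic approximation and then penalizes by the resulting quadratic form.

---

**Algorithm 1** Lewis Regularization for CCA (LR-CCA)

**Input:** a stream of $T\ge32$ samples and $\beta>0$. Set $n=\lfloor T/4\rfloor$ and $\gamma=\log(n)/n$.

1. Draw $J$ uniformly from $\{1,\dots,n\}$. Set $S_{x,0}=\beta I$. For $t=1,\dots,J-1$, update
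$$w_t=\min\{1,\ x_t^\top S_{x,t-1}^{-1}x_t\},\qquad S_{x,t}=e^{-\gamma}\big(S_{x,t-1}+w_tx_tx_t^\top\big).$$
Set $S_x=S_{x,J-1}+\beta I$. Build $S_y$ in the same way, and let $S=\mathrm{diag}(S_x,S_y)$.
2. Define the trimmed views $\bar x=x\,\mathbf 1\{x^\top S_x^{-1}x\le\frac18\}$ and $\bar y=y\,\mathbf 1\{y^\top S_y^{-1}y\le\frac18\}$.
3. For $t=1,\dots,n$, read two new samples $(x,y),(x',y')$ and set
$$a_t=\frac{\bar x-\bar x'}{\sqrt2},\quad b_t=\frac{\bar y-\bar y'}{\sqrt2},\quad z_t=(a_t;-b_t),\quad X_t=\mathrm{diag}(a_ta_t^\top,b_tb_t^\top).$$
With $\ell_t=z_t^\top S^{-1}z_t$, accumulate
$$\hat A=\frac1n\sum_tz_tz_t^\top,\qquad \hat D=\frac1n\sum_tX_t,\qquad R=\gamma S+\frac1n\sum_t\ell_tX_t .$$
4. Let $\hat W=(\hat U;\hat V)$ minimize $\hat F(W):=F(W;\hat A+6R,\hat D+R)$.

**Output:** the features $\hat f=\hat U^\top\bar x$ and $\hat g=\hat V^\top\bar y$, and the matrix $\tilde M=\texttt{rounding}(\hat W)$ defined below.

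---

The analysis has two parts. First, Step 1 retains the two properties of (4) that we need, with no assumption beyond second moments.

**Lemma 2.1.** *Let $x$ be independent of Step 1, and put $w_x=\min\{1,x^\top S_{x,J-1}^{-1}x\}$. Then*

$$\mathbb E[w_x^2]\le6\gamma d_x,\qquad \gamma\,\mathbb E[S_x]\preceq2\gamma\beta I+\mathbb E[w_x\,xx^\top].$$

*The same holds for $y$.*

Second, $R$ dominates the sampling error. Given $S$, let $\bar A$ and $\bar D$ be defined like $A$ and $D$, using the centered covariances of $(\bar x,\bar y)$. Because Step 3 takes differences, these are the conditional means of $\hat A$ and $\hat D$.

**Lemma 2.2.** *With probability at least $1-3d/n$,*

$$\bar A\preceq\hat A+2R\qquad\text{and}\qquad\hat D-R\preceq\bar D\preceq\hat D+R. \tag{5}$$

Together these give a guarantee against every feasible pair.

**Theorem 2.3.** *Let $\mathcal D$ be any centered distribution with finite second moments, and let $\beta>0$. For every $(U,V)$ feasible in (1), the features returned by Algorithm 1 satisfy*

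$$\mathrm{Tr}(U^\top C_{xy}V)-\mathbb E\,\mathrm{cor}(\hat f,\hat g)\le c\left(k\sqrt{\frac{\kappa(U,V)\,d\log T}{T}}+\frac{\beta(\|U\|_F^2+\|V\|_F^2)\log T}{T}\right).$$

*In particular, for every $\beta\in(0,r]$,*

$$\mathrm{OPT}-\mathbb E\,\mathrm{cor}(\hat f,\hat g)\le c\,k\sqrt{\frac{\kappa_*d\log T}{T}} .$$

Problem (2) is posed in whitened coordinates, which the learner does not know. The procedure $\texttt{rounding}(W)$ passes to them as follows.

1. From $n$ new samples, form $\tilde D=\frac1n\sum_t\mathrm{diag}(x_tx_t^\top,y_ty_t^\top)$.
2. Let $\tilde P$ be a rank-$k$ orthogonal projector whose range contains that of $\tilde D^{1/2}W$.
3. The upper right $d_x\times d_y$ block of $2\tilde P$ has rank at most $k$. Take a singular value decomposition $\Phi\Sigma\Psi^\top$ of it with exactly $k$ terms, and return $\tilde M=\Phi\Psi^\top$.

**Lemma 2.4.** *If $\mathcal D$ is $L$-bounded and $W$ is a fixed matrix of rank $k$, then $\tilde M=\texttt{rounding}(W)$ is feasible in (2), and*

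$$\mathrm{OPT}-\mathbb E\langle\tilde M,\Gamma\rangle\le4\big(F(W;A,D)-\Delta\big)+\frac{16kL}{n}.$$

The whitening error, which dominates the bound in [2], therefore enters only at order $1/n$. This yields our main result for the setting of [2].

**Theorem 2.5.** *Let $\mathcal D$ be $L$-bounded, and run Algorithm 1 with $\beta=8B$. Then almost surely no input is trimmed, and*

$$\mathrm{OPT}-\mathbb E\langle\tilde M,\Gamma\rangle\le c\left(k\sqrt{\frac{\kappa_*d\log T}{T}}+\frac{kL\log T}{T}\right).$$

The proofs are in Appendix A.

**Tuning:** The algorithm is not given $\kappa_*$. Theorem 2.5 needs only $B$. In Theorem 2.3, any positive lower bound on $r$ can serve as $\beta$, and a very crude one costs no extra samples or arithmetic operations.

**Cost:** With Sherman–Morrison updates in Step 1, each sample takes $O(d^2)$ operations. The matrix decompositions take $O(d^3)$ in total, and the memory is $O(d^2)$. MSG uses the same memory and up to $O(d^3)$ operations per sample.

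**Comparison with [2]:** For $L$-bounded data, $\xi\le L$ and $d\le2L$, so $\kappa_*d\le2L^2/k$. Even at this extreme, the leading term of Theorem 2.5 is $O(L\sqrt{k\log(T)/T})$, against $O(kL^2\sqrt{\log(d)/T})$ for MSG. The factor $\log T$ outweighs this gain only when $T$ is exponential in $kL^2$. The bound of the next section has no such factor.

## 3 Sample Average Approximation for CCA (SAA-CCA)

For PCA, matrix exponentiated gradient has regret bounds that improve when the optimal loss is small [20]. The corresponding quantity for CCA is $\Delta$. We obtain such a rate by working with the nonnegative loss $F$, whose empirical version concentrates multiplicatively, and by postponing whitening to the rounding step.

---

**Algorithm 2** Sample Average Approximation for CCA (SAA-CCA)

**Input:** a stream of $T\ge2$ samples and the bound $B$. Set $n=\lfloor T/2\rfloor$.

1. For $t=1,\dots,n$, let $z_t=(x_t;-y_t)$ and $X_t=\mathrm{diag}(x_tx_t^\top,y_ty_t^\top)$. Accumulate $\hat A=\frac1n\sum_tz_tz_t^\top$ and $\hat D=\frac1n\sum_tX_t$.
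2. Let $\hat W$ minimize $F(W;\hat A,\hat D+\frac BnI)$.

**Output:** $\tilde M=\texttt{rounding}(\hat W)$.

---

**Theorem 3.1.** *If $\mathcal D$ is $L$-bounded, the output of Algorithm 2 satisfies*

$$\mathrm{OPT}-\mathbb E\langle\tilde M,\Gamma\rangle\le c\left(\sqrt{\frac{\Delta\,kL\log(ed/k)}{T}}+\frac{kL\log(ed/k)}{T}\right).$$

The proof is in Appendix B. The algorithm needs neither $\Delta$ nor $r$, and there is no burn-in condition on $T$. Since $\Delta\le k$ and suboptimality never exceeds $2k$, the bound implies that of [2, Theorem 2.3], up to a constant, for all parameter values.

## 4 Lower Bounds

In this section $d_x=d_y=p$. The *risk* of an algorithm on a class of distributions is the supremum of its expected suboptimality over that class. Algorithms may be randomized and may use unlimited time and memory.

**Theorem 4.1.** *Let $p\ge4k$, $L\ge3p$, $\Delta_0\in(0,k]$ and $\kappa_0\ge3$. Every algorithm for Problem (2) that uses $T$ samples has risk at least*

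*(a) $c\min\{k,\ kL\log(ed/k)/T\}$ on $L$-bounded distributions with $\Delta=0$ and $\kappa_*\le2$;*

*(b) $c\min\{k,\ \sqrt{\Delta_0kL\log(ed/k)/T}\}$ on $L$-bounded distributions with $\Delta\le\Delta_0$;*

*(c) $c\min\{k,\ k\sqrt{\kappa_0d/T}\}$ on $(\kappa_0p)$-bounded distributions with $\kappa_*\le\kappa_0$.*

*Part (c) also holds for the loss $\mathrm{OPT}-\mathrm{cor}(f,g)$, for algorithms that return odd functions $f$ and $g$. These include linear and trimmed linear features.*

Applying (c) with $\min\{\kappa_0,L/p\}$ in place of $\kappa_0$, and comparing with Theorems 2.5 and 3.1, gives the following.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, the minimax risk on $L$-bounded distributions with $\Delta\le\Delta_0$ is, up to universal constants,*

$$\min\left\{k,\ \sqrt{\frac{\Delta_0kL\log(ed/k)}{T}}+\frac{kL\log(ed/k)}{T}\right\}.$$

*On $L$-bounded distributions with $\kappa_*\le\kappa_0$ it is, up to factors logarithmic in $dT$,*

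$$\min\left\{k,\ k\sqrt{\frac{\min\{\kappa_0d,L\}}{T}}+\frac{kL}{T}\right\}.$$

Taking $\Delta_0=k$ gives the minimax risk for the class studied in [2]. The last result explains why Algorithm 1 both penalizes and trims.

**Proposition 4.3.** *Let $k=1$ and $p=2$.*

*(i) There are distributions $\mathcal D_T$ with $L=\sqrt T$ and $\kappa_*\le2$ on which the top singular pair of the empirical version of $\Gamma$ has expected suboptimality $\Omega(T^{-1/4})$. On these distributions, Theorem 2.5 gives $O(\log(T)/\sqrt T)$.*

*(ii) For every $T$ and every algorithm that returns linear features, some distribution with $\kappa_*\le2$ and $r=1/2$ has $\mathrm{OPT}-\mathbb E\,\mathrm{cor}(f,g)\ge1/40$.*

The proofs are in Appendix C.

## 5 Discussion

In gap-free CCA, the $1/\sqrt T$ term can be made to depend only on the dimension and on the tails of the optimal variates. The remaining directions cost $\tilde O(kL/T)$ for linear features, and trimming removes this cost.

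Some questions remain open. Theorems 2.3 and 2.5 contain factors of $\log T$ that the lower bounds do not. The guarantees hold in expectation, as in [2]. Finally, our algorithms make one pass but are not first-order methods: they store $d\times d$ matrices and finish with an eigendecomposition. We do not know whether the dependence on $\kappa_*$ can be achieved with $O(dk)$ memory.

## A Lewis Regularization for CCA

*Proof of Lemma 2.1.* Write $S_t=S_{x,t}$. For the analysis, let the recursion run for $n$ steps. Define

$$H_t=\beta I+\sum_{s\le t}x_sx_s^\top,\qquad q_t=x_t^\top S_{t-1}^{-1}x_t,\qquad h_t=x_t^\top H_{t-1}^{-1}x_t .$$

Since $w_t\le1$, we have $S_t\preceq H_t$, and so $h_t\le q_t$. The matrix determinant lemma and $\det S_n\le\det H_n$ give

$$\sum_{t=1}^n\big[\log(1+w_tq_t)-\log(1+h_t)\big]\le n\gamma d_x=d_x\log n .$$

Each summand is at least $w_t^2\log2-\min\{1,h_t\}$:

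- If $h_t<1$, use $q_t\ge w_t$, the inequality $\log(1+u)\ge u\log2$ on $[0,1]$, and $\log(1+h_t)\le h_t$.
- If $h_t\ge1$, then $w_t=1$. The summand is then nonnegative, while $\log 2-1<0$.

By Sherman–Morrison, $\min\{1,h_t\}\le2h_t/(1+h_t)=2x_t^\top H_t^{-1}x_t$. By exchangeability,

$$\mathbb E[x_t^\top H_t^{-1}x_t]=\tfrac1t\,\mathbb E\,\mathrm{Tr}\big(H_t^{-1}(H_t-\beta I)\big)\le d_x/t .$$

As $n\ge8$, it follows that

$$\log2\sum_{t=1}^n\mathbb E[w_t^2]\le d_x(3\log n+2)\le4d_x\log n .$$

The pair $(S_{J-1},x)$ has the same law as $(S_{J-1},x_J)$. Hence $\mathbb E[w_x^2]=\frac1n\sum_t\mathbb E[w_t^2]\le6\gamma d_x$.

For the second claim, unroll the recursion:

$$S_t=e^{-\gamma t}\beta I+\sum_{s\le t}e^{-\gamma(t-s+1)}w_sx_sx_s^\top .$$

Average over $t=0,\dots,n-1$ and use $\sum_{j\ge1}e^{-\gamma j}\le1/\gamma$. This gives

$$\gamma\,\mathbb E[S_{J-1}]\preceq\gamma\beta I+\frac1n\sum_{s=1}^n\mathbb E[w_sx_sx_s^\top]=\gamma\beta I+\mathbb E[w_x\,xx^\top].$$

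Adding $\gamma\beta I$ completes the proof. ∎

For concentration we use the following consequence of Lieb's theorem.

**Theorem A.1** ([19, Lemma 3.4]). *For a fixed symmetric matrix $H$ and independent bounded random symmetric matrices $Z_t$,*

$$\mathbb E\,\mathrm{Tr}\exp\Big(H+\sum_tZ_t\Big)\le\mathrm{Tr}\exp\Big(H+\sum_t\log\mathbb E\,e^{Z_t}\Big).$$

**Lemma A.2.** *Let $(Y_t,\ell_t)$, $t\le n$, be i.i.d., where $Y_t$ is a $d\times d$ matrix with $0\preceq Y_t\preceq\ell_tI$ and $\ell_t\le1/2$. For $s\in\{\pm1\}$, the matrix*

$$N=\sum_t\big[s(Y_t-\mathbb EY_t)-\ell_tY_t\big]$$

*satisfies $\mathbb E\,\mathrm{Tr}\,e^N\le d$.*

*Proof.* Put $Z_t=\log(I+sY_t)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $sY_t-\ell_tY_t\preceq Z_t$. Also $\log\mathbb Ee^{Z_t}=\log(I+s\,\mathbb EY_t)\preceq s\,\mathbb EY_t$. Apply Theorem A.1 with $H=-sn\,\mathbb EY_1$, and use the monotonicity of $\mathrm{Tr}\exp$ on both sides. ∎

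*Proof of Lemma 2.2.* Condition on $S$. Trimming gives

$$a_t^\top S_x^{-1}a_t\le\bar x^\top S_x^{-1}\bar x+\bar x'^\top S_x^{-1}\bar x'\le\tfrac14, \tag{6}$$

and likewise for $b_t$. Thus $\ell_t\le1/2$.

Apply Lemma A.2 to $Y_t=S^{-1/2}X_tS^{-1/2}$ with both signs, and to $Y_t=S^{-1/2}z_tz_t^\top S^{-1/2}$ with $s=-1$. In each case Markov's inequality gives $N\preceq(\log n)I$ except with probability $d/n$. The first two cases give $\pm(\hat D-\bar D)\preceq R$. Since $z_tz_t^\top\preceq2X_t$, the third gives

$$\bar A-\hat A\preceq\gamma S+\frac1n\sum_t\ell_tz_tz_t^\top\preceq2R .\qquad∎$$

The next lemma shows that the penalized loss never underestimates the population loss.

**Lemma A.3.** *Suppose (5) holds. For every $W=(U;V)$ of rank $k$,*

$$\mathrm{cor}(U^\top\bar x,V^\top\bar y)\ge k-\hat F(W).$$

*If $\bar D\succ0$, then also $F(W;\bar A,\bar D)\le\hat F(W)$.*

*Proof.* Let $G=\bar D_W+2R_W\succ0$ and $\tau=\mathrm{Tr}\big(G^{-1}(\bar A_W+4R_W)\big)$. By (5), $G\succeq\hat D_W+R_W$ and $\bar A_W+4R_W\preceq\hat A_W+6R_W$. Hence $\tau\le\hat F(W)$.

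For the second claim, $2\bar D_W-\bar A_W\succeq0$ gives

$$F(W;\bar A,\bar D)=2k-\mathrm{Tr}\big(\bar D_W^{-1}(2\bar D_W-\bar A_W)\big)\le2k-\mathrm{Tr}\big(G^{-1}(2\bar D_W-\bar A_W)\big)=\tau .$$

For the first claim, let $f=U^\top\bar x$, $g=V^\top\bar y$ and $\Theta=C_f^{\dagger/2}C_{fg}C_g^{\dagger/2}$. Then

$$C_{fg}=C_f^{1/2}\Theta C_g^{1/2},\qquad \bar D_W=C_f+C_g,\qquad \bar D_W-\bar A_W=C_{fg}+C_{fg}^\top .$$

Consequently,

$$k-\tau\le\mathrm{Tr}\big(G^{-1}(\bar D_W-\bar A_W)\big)=\big\langle\Theta,\ 2C_f^{1/2}G^{-1}C_g^{1/2}\big\rangle .$$

The matrix $K=(C_f^{1/2};C_g^{1/2})G^{-1/2}$ satisfies $K^\top K\preceq I$, so $\|2KK^\top-I\|_2\le1$. The matrix $2C_f^{1/2}G^{-1}C_g^{1/2}$ is an off-diagonal block of $2KK^\top-I$, so its spectral norm is also at most one. Therefore $k-\tau\le\|\Theta\|_*=\mathrm{cor}(f,g)$. ∎

It remains to show that the penalty is small at a light-tailed comparator.

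**Lemma A.4.** *Let $(U,V)$ be feasible in (1), and put $\varepsilon=k\sqrt{12\gamma d\,\kappa(U,V)}$. There is a random variable $\zeta\ge0$ such that $\hat F(\hat W)\le\zeta$ whenever (5) holds, and*

$$\mathbb E\zeta\le k-\mathrm{Tr}(U^\top C_{xy}V)+134\,\varepsilon+6\gamma\beta\big(\|U\|_F^2+\|V\|_F^2\big).$$

*Proof.* Let $W=(U;V)/\sqrt2$, so that $D_W=I$. Trimming and centering both decrease second-moment matrices, so $\bar D_W\preceq I$. Define

$$\zeta=\mathrm{Tr}\,\hat A_W+6\,\mathrm{Tr}\,R_W+6\,\mathrm{Tr}(I-\bar D_W)\ \ge0 .$$

Put $P=\hat A_W+6R_W$ and $Q=\hat D_W+R_W$. Then $0\preceq P\preceq6Q$, and (5) gives $Q\succeq\bar D_W$. Hence, under (5),

$$\hat F(W)-\mathrm{Tr}P\le\mathrm{Tr}\big((Q^{-1}-I)_+P\big)\le6\,\mathrm{Tr}(I-Q)_+\le6\,\mathrm{Tr}(I-\bar D_W).$$

Thus $\hat F(\hat W)\le\hat F(W)\le\zeta$.

To bound $\mathbb E\zeta$, take a fresh sample $(x,y)$ and set $\omega=w_x+w_y$. Lemma 2.1 gives $\mathbb E\omega^2\le12\gamma d$, so $(\mathbb E\omega^2\,\mathbb E\xi^2)^{1/2}\le\varepsilon$. Let $\chi$ be the indicator that at least one view is trimmed. Since $S_x\succeq S_{x,J-1}$, and likewise for $y$,

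$$\chi\le8\omega,\qquad\bar x^\top S_x^{-1}\bar x+\bar y^\top S_y^{-1}\bar y\le\omega . \tag{7}$$

In particular, $\mathbb E[\xi\chi]\le8\varepsilon$. We now bound the three terms of $\zeta$.

*First term.* When $\chi=1$, at least one of $\bar x,\bar y$ is zero, so $\frac12\|U^\top\bar x-V^\top\bar y\|^2\le\xi$. Therefore

$$\begin{aligned}\mathbb E\,\mathrm{Tr}\,\hat A_W&\le\tfrac12\mathbb E\|U^\top\bar x-V^\top\bar y\|^2\\&\le\tfrac12\mathbb E\|U^\top x-V^\top y\|^2+\mathbb E[\xi\chi]\ \le\ k-\mathrm{Tr}(U^\top C_{xy}V)+8\varepsilon .\end{aligned}$$

*Second term.* Lemma 2.1 gives

$$\gamma\,\mathbb E\,\mathrm{Tr}\,S_W\le\gamma\beta(\|U\|_F^2+\|V\|_F^2)+\mathbb E[\omega\xi].$$

Let primes refer to the second sample of a pair in Step 3. By (6) and (7), $\ell_t\le\omega+\omega'$. Similarly, $\mathrm{Tr}(W^\top X_tW)\le\xi+\xi'$. By Cauchy–Schwarz, the product of these two quantities has mean at most $4\varepsilon$. So

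$$\mathbb E\,\mathrm{Tr}\,R_W\le\gamma\beta(\|U\|_F^2+\|V\|_F^2)+5\varepsilon .$$

*Third term.* Write $\mathbb E_S$ for expectation given $S$. Since $x$ is centered and $\bar x\in\{x,0\}$,

$$k-\mathrm{Tr}\,\mathrm{Cov}(U^\top\bar x\mid S)=\mathbb E_S\|U^\top(x-\bar x)\|^2+\|\mathbb E_SU^\top(x-\bar x)\|^2\le2\,\mathbb E_S\big[\|U^\top x\|^2\chi\big].$$

Averaging with the same bound for $y$ gives $\mathbb E\,\mathrm{Tr}(I-\bar D_W)\le2\,\mathbb E[\xi\chi]\le16\varepsilon$.

The coefficient of $\varepsilon$ in $\mathbb E\zeta$ is thus $8+6\cdot5+6\cdot16=134$. ∎

*Proof of Theorem 2.3.* When (5) holds, Lemmas A.3 and A.4 give $\mathrm{cor}(\hat f,\hat g)\ge k-\zeta$. Otherwise, $\mathrm{cor}(\hat f,\hat g)\ge0\ge(k-\zeta)-k$. By Lemma 2.2,

$$\mathbb E\,\mathrm{cor}(\hat f,\hat g)\ge k-\mathbb E\zeta-k\min\{1,3d/n\}.$$

The last term is at most $k\sqrt{3d/n}\le\varepsilon$. The first claim now follows from Lemma A.4 and $\gamma\le c\log(T)/T$. The second follows because every feasible pair has $\|U\|_F^2+\|V\|_F^2\le2k/r$. ∎

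*Proof of Lemma 2.4.* Feasibility is immediate. The procedure depends only on the column space of $W$, so assume $D_W=I$. Let $Q=D^{1/2}W$ and $P=QQ^\top$.

*Error of the square root.* The matrix $\Xi=\tilde D^{1/2}-D^{1/2}$ solves $\tilde D^{1/2}\Xi+\Xi D^{1/2}=\tilde D-D$. Hence

$$\Xi=\int_0^\infty e^{-s\tilde D^{1/2}}(\tilde D-D)\,e^{-sD^{1/2}}\,ds .$$

Each summand $X$ of $\tilde D$ satisfies $X^2\preceq BX$. So for any fixed matrix $Y$,

$$\mathbb E\|(\tilde D-D)Y\|_F^2\le\tfrac Bn\|D^{1/2}Y\|_F^2 .$$

Take $Y=e^{-sD^{1/2}}W$, for which $\|D^{1/2}Y\|_F\le e^{-s\sqrt r}\sqrt k$. Since $\|e^{-s\tilde D^{1/2}}\|_2\le1$, Minkowski's integral inequality gives

$$\big(\mathbb E\|\Xi W\|_F^2\big)^{1/2}\le\sqrt{\frac{Bk}{n}}\int_0^\infty e^{-s\sqrt r}\,ds\le\sqrt{\frac{kL}{n}} .$$

Because $(I-\tilde P)\tilde D^{1/2}W=0$, we obtain

$$\mathbb E\|P-\tilde P\|_F^2=2\,\mathbb E\|(I-\tilde P)Q\|_F^2\le2\,\mathbb E\|\Xi W\|_F^2\le2kL/n .$$

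*Suboptimality as a squared distance.* We use an identity familiar from PCA (see [18]). Let $P_*$ project onto $k$ top eigenvectors of the matrix $C$ in (3), and let $N=|C-\rho_kI|\preceq2I$. Then $C-\rho_kI=(2P_*-I)N$, and $N$ commutes with $P_*$. Every rank-$k$ orthogonal projector $\Pi$ therefore satisfies

$$e(\Pi):=\mathrm{OPT}-\langle\Pi,C\rangle=\mathrm{Tr}\big((P_*-\Pi)(2P_*-I)N\big)=\|(P_*-\Pi)N^{1/2}\|_F^2 .$$

It follows that $e(\tilde P)\le2e(P)+4\|P-\tilde P\|_F^2$. By (3), $e(P)=F(W;A,D)-\Delta$. Thus

$$\mathbb E\,e(\tilde P)\le2\big(F(W;A,D)-\Delta\big)+8kL/n .$$

*Unit singular values.* The matrix $M=\Phi\Sigma\Psi^\top$ is a block of $2\tilde P-I$, so $0\preceq\Sigma\preceq I$. Also $\langle M,\Gamma\rangle=\langle\tilde P,C\rangle$. The matrix $2M-\tilde M=\Phi(2\Sigma-I)\Psi^\top$ has rank at most $k$ and spectral norm at most one. By von Neumann's trace inequality, $\langle2M-\tilde M,\Gamma\rangle\le\mathrm{OPT}$. This rearranges to $\mathrm{OPT}-\langle\tilde M,\Gamma\rangle\le2e(\tilde P)$. ∎

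*Proof of Theorem 2.5.* Since $S\succeq8BI$, nothing is trimmed, so $\bar A=A$ and $\bar D=D$. Apply Lemma A.4 to an optimal pair. By Lemma A.3, $F(\hat W;A,D)\le\zeta$ when (5) holds. In all cases $F(\hat W;A,D)\le2k$. Hence

$$\mathbb E\,F(\hat W;A,D)-\Delta\le134\,\varepsilon+96\gamma kL+6kd/n .$$

Use $d\le2L$, take the infimum over optimal pairs, and apply Lemma 2.4 conditionally on $\hat W$. ∎

## B Sample Average Approximation for CCA

In this appendix, $\hat A,\hat D,z_t,X_t$ are as in Algorithm 2. We write $\hat F(W)=F(W;\hat A,\hat D+\frac BnI)$ and $\lambda=\log(ed/k)$. We first bound the empirical optimum, and then compare it with the population loss.

**Lemma B.1.** $\mathbb E\,\hat F(\hat W)\le\Delta+3kL/n$.

*Proof.* Choose $W$ with $D_W=I$ and $\mathrm{Tr}\,A_W=\Delta$. Let $P=\hat A_W$ and $Q=\hat D_W$, so that $0\preceq P\preceq2Q$. For all small $\eta>0$, the matrix $Q_\eta=Q+\eta I$ satisfies $\hat F(\hat W)\le\hat F(W)\le\mathrm{Tr}(Q_\eta^{-1}P)$. Expand

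$$Q_\eta^{-1}=I+(I-Q_\eta)+(I-Q_\eta)Q_\eta^{-1}(I-Q_\eta).$$

The last matrix is positive semidefinite and $P\preceq2Q_\eta$, so its inner product with $P$ is at most $2\|I-Q_\eta\|_F^2$. Letting $\eta\to0$,

$$\hat F(\hat W)\le\mathrm{Tr}P+\mathrm{Tr}\big((I-Q)P\big)+2\|I-Q\|_F^2 .$$

Write $P$ and $Q$ as averages of the per-sample matrices $P_t,Q_t\succeq0$. The first term has mean $\Delta$. Since $\mathbb EQ_t=I$, the second has mean $\frac1n\mathbb E\,\mathrm{Tr}((I-Q_1)P_1)\le\Delta/n\le kL/n$. Since $\|Q_1\|_2\le L$, we have $\mathbb E\|I-Q\|_F^2\le\frac1n\mathbb E\,\mathrm{Tr}\,Q_1^2\le kL/n$. ∎

**Lemma B.2.** *For every $\theta\in(0,1/2]$,*

$$\mathbb E\,F(\hat W;A,D)\le(1+4\theta)\,\mathbb E\,\hat F(\hat W)+\frac{6kL\lambda}{n\theta}+\frac{2kL}{n}.$$

*Proof.* Let $\mu=2L/(n\theta)$. Apply Lemma A.2 twice with $\ell_t=\theta$: to $Y_t=\frac{\theta}{2L}D^{-1/2}z_tz_t^\top D^{-1/2}$ with $s=-1$, and to $Y_t=\frac\theta{2L}D^{-1/2}X_tD^{-1/2}$ with $s=1$. We get $\mathbb E\,\mathrm{Tr}\,e^{N_i}\le d$ for

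$$N_1=\mu^{-1}D^{-1/2}\big(A-(1+\theta)\hat A\big)D^{-1/2},\qquad N_2=\mu^{-1}D^{-1/2}\big((1-\theta)\hat D-D\big)D^{-1/2}.$$

Let $W$ have the same column space as $\hat W$ and satisfy $D_W=I$. Then $Q=D^{1/2}W$ has orthonormal columns. Set $E_i=\mu\,Q^\top(N_i)_+Q$. The scalar inequality $u_+\le\log(d/k)+(k/d)e^u$ gives

$$\mathrm{Tr}\,E_i\le\mu\big(k\log(d/k)+(k/d)\,\mathrm{Tr}\,e^{N_i}\big),$$

and so $\mathbb E\,\mathrm{Tr}\,E_i\le\mu k\lambda$.

Put $E_3=E_2+\frac LnI$. Since $W^\top W\preceq I/r$,

$$(1+\theta)\hat A_W\succeq A_W-E_1,\qquad(1-\theta)\big(\hat D+\tfrac BnI\big)_W\preceq I+E_3 .$$

Using $I-E_3\preceq(I+E_3)^{-1}\preceq I$ and $0\preceq A_W\preceq2I$, we obtain

$$\frac{1+\theta}{1-\theta}\,\hat F(\hat W)\ge\mathrm{Tr}\big((I+E_3)^{-1}(A_W-E_1)\big)\ge\mathrm{Tr}\,A_W-2\,\mathrm{Tr}\,E_3-\mathrm{Tr}\,E_1 .$$

Finally, $\mathrm{Tr}\,A_W=F(\hat W;A,D)$ and $\frac{1+\theta}{1-\theta}\le1+4\theta$. Take expectations. ∎

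*Proof of Theorem 3.1.* Lemmas B.1 and B.2 give

$$\mathbb E\,F(\hat W;A,D)-\Delta\le4\theta\Delta+\frac{6kL\lambda}{n\theta}+\frac{11kL}{n}.$$

Choose $\theta=\min\{1/2,\sqrt{kL\lambda/(n\Delta)}\}$, with $\theta=1/2$ if $\Delta=0$. The right side is then at most $10\sqrt{\Delta kL\lambda/n}+23kL\lambda/n$. Lemma 2.4 completes the proof. ∎

## C Lower Bounds

Let $m=\lfloor p/k\rfloor\ge4$, and fix disjoint blocks $I_1,\dots,I_k\subseteq\{1,\dots,p\}$ of size $m$. Then $km\ge4p/5$ and $\log(ed/k)\le3\log m$. In each construction, $s$ is an independent uniform sign, and all unassigned probability is placed on $(x,y)=(0,0)$. All the distributions are symmetric, hence centered.

We use the Donsker–Varadhan inequality in the following form. Draw a random parameter $\vartheta$, and suppose that $T\cdot\mathrm{KL}(\mathcal D_\vartheta\|\mathcal D_0)\le K$ for all $\vartheta$ and some fixed $\mathcal D_0$. Then every bounded function $h$ of $\vartheta$ and the algorithm's output satisfies

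$$\mathbb Eh\le K+\log\mathbb E_0\,e^h . \tag{8}$$

Under $\mathbb E_0$, the samples come from $\mathcal D_0$, so the output is independent of $\vartheta$.

**Lemma C.1.** *Let the random set $\mathcal G$ contain one uniform index from each block, chosen independently. Suppose that under $\mathcal D_{\mathcal G}$ the matrix $\Gamma$ is diagonal, with entries $\rho$ on $\mathcal G$ and $\rho-\delta\ge0$ elsewhere, where $\delta>0$. If $T\cdot\mathrm{KL}(\mathcal D_{\mathcal G}\|\mathcal D_0)\le\frac k4\log m$ for all $\mathcal G$, then every algorithm for (2) has average suboptimality at least $k\delta/4$.*

*Proof.* Let $M$ be the output and $u_i=|M_{ii}|\in[0,1]$. Then $\sum_iu_i\le\|M\|_*\le k$, so

$$\mathrm{OPT}-\langle M,\Gamma\rangle\ge\delta\Big(k-\sum_{i\in\mathcal G}u_i\Big).$$

Take $h=\log m\sum_{i\in\mathcal G}u_i$. Since $m^u\le1+mu$ on $[0,1]$, the AM–GM inequality gives

$$\mathbb E_0[e^h\mid M]\le\prod_{l=1}^k\Big(1+\sum_{i\in I_l}u_i\Big)\le2^k .$$

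By (8), $\mathbb E\sum_{i\in\mathcal G}u_i\le k/4+k\log2/\log m\le3k/4$. ∎

*Proof of Theorem 4.1(a).* Let $\pi=\min\{1/(2L),\ \log(m)/(8T)\}$. Define $\mathcal D_{\mathcal G}$ as follows.

- With probability $1/2$, $x=y$ is uniform on $\{\pm1\}^p$.
- For each $i\notin\mathcal G$, with probability $\pi$, $x=s\sqrt{L/2}\,e_i$ and $y=0$.

Then $C_y=C_{xy}=I/2$. The matrix $C_x$ is diagonal, with entries $1/2$ on $\mathcal G$ and $(1+\pi L)/2$ elsewhere. So the distribution is $L$-bounded with $B=L/2$ and $r=1/2$, and $\Delta=0$. At the optimum, $\xi$ equals $2k$ or $0$ with equal probability, so $\kappa_*=2$. The matrix $\Gamma$ has the form in Lemma C.1, with $\rho=1$ and $\delta=1-(1+\pi L)^{-1/2}\ge\pi L/4$.

Let $\mathcal D_0$ be the construction with $\mathcal G$ empty. On the support of $\mathcal D_{\mathcal G}$, the two laws differ only at $(0,0)$. Their masses there lie in $[1/4,1/2]$ and differ by $k\pi$. Hence $\mathrm{KL}(\mathcal D_{\mathcal G}\|\mathcal D_0)\le2k\pi$. Lemma C.1 gives risk at least $k\pi L/16$. ∎

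*Proof of Theorem 4.1(b).* Let $\alpha=\Delta_0/(4k)$ and $\epsilon=\min\{1/4,\sqrt{\alpha L\log(m)/(8T)}\}$. For each $i\le p$, with probability $1/L$, set $x=se_i$ and $y=\varsigma x$. The sign $\varsigma$ equals $-1$ with probability $\alpha$ if $i\in\mathcal G$, and with probability $\alpha+\epsilon$ otherwise.

Here $B=1$, $r=1/L$ and $\Delta=2k\alpha\le\Delta_0$. The matrix $\Gamma$ has the form in Lemma C.1, with $\rho=1-2\alpha$ and $\delta=2\epsilon$. Let $\mathcal D_0$ be the construction with $\mathcal G$ empty. Bounding KL by the $\chi^2$ divergence gives

$$\mathrm{KL}(\mathcal D_{\mathcal G}\|\mathcal D_0)\le\frac kL\cdot\frac{\epsilon^2}{(\alpha+\epsilon)(1-\alpha-\epsilon)}\le\frac{2k\epsilon^2}{L\alpha}\le\frac{k\log m}{4T}.$$

Lemma C.1 gives risk at least $k\epsilon/2$. ∎

*Proof of Theorem 4.1(c).* Let $\pi=1/(\kappa_0km)$ and $\epsilon^2=\min\{1,\kappa_0km/(16T)\}$. Draw independent uniform signs $\sigma_i$ for the indices $i$ in the blocks. Define $\mathcal D_\sigma$ by the following events, each of probability $\pi$.

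- For each $l\le k$ and $i\in I_l$: $x=se_i$ and $y=s\varsigma e_l$, where the sign $\varsigma$ has mean $\epsilon\sigma_i$.
- For each $i$ outside the blocks: $x=se_i$ and $y=0$.
- For each $j>k$: $x=0$ and $y=se_j$.

The total mass assigned is at most $2p\pi<1$. We have $C_x=\pi I$, $B=1$ and $r=\pi$, so the law is $(\kappa_0p)$-bounded. The nonzero entries of $\Gamma$ are $\Gamma_{il}=\epsilon\sigma_i/\sqrt m$ for $i\in I_l$, and hence $\mathrm{OPT}=k\epsilon$. At the optimum, $\xi=\kappa_0k$ with probability $1/\kappa_0$ and $\xi=0$ otherwise, so $\kappa_*=\kappa_0$. Let $\mathcal D_0$ be the construction with $\epsilon=0$. Then

$$T\cdot\mathrm{KL}(\mathcal D_\sigma\|\mathcal D_0)\le T\epsilon^2/\kappa_0\le km/16 .$$

We associate a projector $P$ of rank at most $k$ with the output. If the output is a matrix $M$, let $P$ project onto its column space. If it is a pair of odd features, these agree on the support with linear maps $U^\top x$ and $V^\top y$, and we let $P$ project onto the column space of $U$. In the second case, $C_f^{\dagger/2}C_{fg}C_g^{\dagger/2}=\Phi^\top\Gamma\Psi$ for the contractions $\Phi=C_x^{1/2}UC_f^{\dagger/2}$ and $\Psi=C_y^{1/2}VC_g^{\dagger/2}$, and $P\Phi=\Phi$ because $C_x=\pi I$.

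In both cases, the value achieved is at most

$$\|P\Gamma\|_*\le\sqrt k\,\|P\Gamma\|_F=\epsilon\sqrt{(k/m)\,\sigma^\top Q\sigma}.$$

Here $Q$ is the block-diagonal matrix formed by the $I_l\times I_l$ blocks of $P$. It satisfies $0\preceq Q\preceq I$ and $\mathrm{Tr}\,Q\le k$.

Fix $Q$, and let $v$ be a standard Gaussian vector. Using $\cosh u\le e^{u^2/2}$,

$$\mathbb E_\sigma e^{\sigma^\top Q\sigma/4}=\mathbb E_v\mathbb E_\sigma e^{v^\top Q^{1/2}\sigma/\sqrt2}\le\mathbb E_ve^{v^\top Qv/4}=\det(I-Q/2)^{-1/2}\le e^{k/2}.$$

By (8), $\mathbb E[\sigma^\top Q\sigma]\le km/4+2k\le3km/4$. By Jensen's inequality, the expected value achieved is at most $\sqrt{3/4}\,k\epsilon$. The risk is therefore at least $k\epsilon/8$. ∎

*Proof of Proposition 4.3.* (i) Let $T\ge16$. Choose $i=2$ with probability $T^{-1/2}$, and $i=1$ otherwise. Set $x=se_i$ and $y=\varsigma x$, where the sign $\varsigma$ has mean $1/2$ if $i=1$ and mean $1/2-T^{-1/4}$ if $i=2$. Then

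$$\Gamma=\mathrm{diag}\big(\tfrac12,\tfrac12-T^{-1/4}\big),\qquad L=\sqrt T,\qquad\kappa_*=(1-T^{-1/2})^{-1}\le2 .$$

The empirical matrix $\hat\Gamma$ is diagonal, and its entries are the sample means of $\varsigma$ in the two groups. The size of the second group divided by $\sqrt T$ tends to one in probability. Both entries therefore tend to $1/2$. By the central limit theorem, $T^{1/4}(\hat\Gamma_{22}-\hat\Gamma_{11})$ converges in law to $\mathcal N(-1,3/4)$. So for large $T$ the second coordinate is selected with probability bounded away from zero, and this loses $T^{-1/4}$.

(ii) Use the distribution from the proof of Theorem 4.1(a), with $p=2$, $L=\max\{T,6\}$, $\pi=1/(2L)$ and $\mathcal G$ a uniformly random singleton. Then $\mathrm{OPT}=1$, $\kappa_*=2$ and $r=1/2$.

With probability at least $1-T\pi\ge1/2$, no sample has $x\ne y$. Conditionally on this event, the output $(u,v)$ is independent of $\mathcal G$. So with conditional probability at least $1/2$, the coordinate outside $\mathcal G$ carries at least half of $\|u\|^2$. In that case

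$$\mathrm{Var}(u^\top x)\ge\tfrac58\|u\|^2,\qquad\mathrm{Var}(v^\top y)=\tfrac12\|v\|^2,\qquad|\mathrm{Cov}(u^\top x,v^\top y)|\le\tfrac12\|u\|\|v\| .$$

Hence $\mathrm{cor}(u^\top x,v^\top y)\le2/\sqrt5$. The average suboptimality is at least $\frac14(1-2/\sqrt5)>\frac1{40}$. ∎
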